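# A full-Newton step infeasible interior-point algorithm whose iteration bound counts the orders of magnitude in an optimal solution

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze a full-Newton step infeasible interior-point algorithm for linear optimization with an adaptive barrier update. Its feasibility step may be induced by the hyperbolic kernel function of Guerdouh, Chikouche and Kheirfam. We keep their starting point $x=s=\xi e$ and their assumption that $\|x^*+s^*\|_\infty\le\xi$ for some optimal solution. Their iteration bound is $O(nL)$, where $L\ge1$ is the logarithm of the required error reduction, and other infeasible-start methods attain $O(\sqrt nL)$. We prove the bound
$$O\Big(\Lambda\sqrt{nkr}+r\log\big(1+\tfrac{L}{r\Lambda}\big)\Big),\qquad \Lambda=\min\{L,\log(5n\kappa)\},$$
where $\kappa$ is the circuit imbalance of the constraint matrix. The numbers $k$ and $r$ count orders of magnitude to the base $\exp\Lambda$, after $\xi$ has been appended to $x^*$ and $s^*$. Here $k$ is the smaller of the counts for the two vectors, and $r$ is the count for the products $x_i^*s_j^*$. The bound is always $O(\sqrt nL)$. It is $O(\sqrt{nL\log(5n\kappa)})$ when $k$ is bounded, for example on linear feasibility problems, and this is tight for the algorithm up to a factor $O(\sqrt{\log n})$ on an explicit family. Neither nondegeneracy nor strict feasibility is assumed.

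**Keywords** Linear optimization · Infeasible interior-point methods · Kernel function · Full-Newton step · Circuit imbalance

**MSC Classification** 90C05 · 90C51

## 1 Introduction

Linear optimization (LO) is a basic model of operations research, and the number of Newton steps needed to solve it has been studied since the work of Karmarkar [12]. We consider the standard pair
$$(P)\quad \min c^Tx\ \text{ s.t. }Ax=b,\ x\ge0,\qquad\quad (D)\quad \max b^Ty\ \text{ s.t. }A^Ty+s=c,\ s\ge0,$$
where $A\in\mathbb R^{m\times n}$ has rank $m\ge1$.

Infeasible interior-point methods (IIPMs), introduced by Lustig [14], need no feasible starting point. Let $L$ be the logarithm of the factor by which the gap and the residuals have to be reduced. Mizuno [15] obtained an $O(nL)$ iteration bound, and Roos [21, 22] reached the same order with full Newton steps. A conjecture of Roos that would have given $O(\sqrt nL)$ was refuted in [8]. Guerdouh, Chikouche and Kheirfam [9] derived the feasibility step from a hyperbolic kernel function (KF) and proved the bound $25\sqrt2\,nL$.

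Other infeasible-start approaches attain $O(\sqrt nL)$. They include the self-dual embedding [26] and the methods of Karimi and Tunçel [11] and Nesterov [18]. Yang [25] reports this order for an arc-search method. Lee and Sidford [13] replace $\sqrt n$ by $\sqrt m$, up to logarithmic factors. All these bounds are linear in $L$.

A second line of work trades $L$ for a condition number of $A$ and a higher power of $n$. Vavasis and Ye [23] find an exact solution in $O(n^{3.5}\log(\bar\chi_A+n))$ iterations by layered least-squares steps. Dadush et al. [4] improve this to $O(n^{2.5}\log n\log(\bar\chi^*_A+n))$, where $\bar\chi_A^*$ is the optimally rescaled condition number. For the feasible predictor-corrector method, Monteiro and Tsuchiya [17] prove $O(n^{3.5}\log(\bar\chi_A^*+n)+n^2\log L)$. Allamigeon et al. [2] charge about $\sqrt n$ iterations to every change of a variable between "large" and "small". Linear feasibility can also be decided with $O(m)$ calls to an approximate solver [5].

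In this paper we improve the main theorem of [9] under its own hypothesis, by choosing the barrier update from an explicit formula. Our main observation is that the infeasible central path can bend appreciably only where the barrier parameter is close, on a logarithmic scale, to one of the numbers $\xi^2$, $\xi x_i^*$, $\xi s_j^*$, $x_i^*s_j^*$. Moreover, the total bending is controlled by $x^*$ alone, and also by $s^*$ alone. Theorem 3.10 turns this into the bound stated in the abstract. With $\kappa$ as defined in (9), it has the following consequences.

- For $c=0$ and any feasible $b$, the algorithm needs $O(\sqrt{nL\log(5n\kappa)})$ iterations.
- Let $A$ be totally unimodular, $b$ integral and $U=2+\|b\|_1$. If the solution $x^*$ bounded by $\xi$ is basic, the bound is $O(\sqrt{nL\log(nU)})$ for every real $c$.
- If $c$ is also integral, put $C=2+\|c\|_1$ and $\xi=U+C$. Accuracy $(nUC)^{-O(1)}$ is then reached in $O(\sqrt{n\log(nU)\log(nC)})$ iterations. The classical bound $O(\sqrt n\log(nUC))$ has the sum of the two logarithms where ours has their geometric mean.

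To our knowledge these bounds are new. The gain over $O(\sqrt nL)$ requires $\log(n\kappa)$ to be small compared with $L$. Theorem 3.13 gives a variant with a primal error-bound constant in place of $\kappa$. We do not improve on [13] when $m$ is much smaller than $n$, and unlike [2, 4, 23] we compute only approximate solutions.

Several ingredients come from earlier work. The update rule is that of Mizuno, Todd and Ye [16]. The weak coupling between variables of different sizes underlies the layers of [23]. The picture of the logarithmic central path as nearly piecewise linear is from [1, 2]. Nesterov and Nemirovski [19] bound path lengths by a barrier increment and the Cauchy–Schwarz inequality, and short steps are charged to a potential in, for example, [24].

We write $\|\cdot\|$ for the Euclidean norm and $e$ for the all-one vector. Products, quotients and powers of vectors are componentwise, logarithms are natural, and arithmetic is exact.

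Section 2 describes the algorithm and Section 3 analyzes it. Section 4 gives test problems on which the bound is nearly attained, and Section 5 concludes.

## 2 Preliminaries

As in [9, 21], we assume that $(P)$ and $(D)$ are feasible, and that $\xi>0$ satisfies
$$\|x^*+s^*\|_\infty\le\xi\tag{1}$$
for some optimal solution $(x^*,y^*,s^*)$. We start at $(\xi e,0,\xi e)$, with residuals $r_b^0=b-\xi Ae$ and $r_c^0=c-\xi e$. A triple with $x,s\ge0$ is an *$\epsilon$-solution* if $x^Ts$, $\|b-Ax\|$ and $\|c-A^Ty-s\|$ are at most $\epsilon$. We put
$$L=\log\frac{\max\{n\xi^2,\|r_b^0\|,\|r_c^0\|\}}{\epsilon}$$
and assume $L\ge1$.

A triple has *level* $\nu\in[0,1]$ if
$$b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0.\tag{2}$$
The null space and the row space of $A$ are orthogonal, so two triples of the same level satisfy
$$(x-x')^T(s-s')=0.\tag{3}$$

For each $0<\nu\le1$ there is a triple of level $\nu$ with $x,s>0$ [9, Theorem 2.1]. Hence there is exactly one such triple with $xs=\mu e$, where $\mu=\nu\xi^2$. We call it the *center* of level $\nu$. By the implicit function theorem, the centers form a smooth curve.

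For a triple of level $\nu>0$ with $x,s>0$, put
$$v=\sqrt{xs/\mu},\qquad \delta=\|v^2-e\|.$$
This proximity measure differs from the one in [9]. The triple is *well centered* if $\delta\le1/16$ and $x^Ts=n\mu$.

Let $\psi$ be a differentiable KF such that
$$\psi'(t)\text{ lies between }0\text{ and }t-1/t\quad\text{for all }t>0,\tag{4}$$
and let $\Psi(v)=\sum_i\psi(v_i)$. The logarithmic KF satisfies (4). So does the hyperbolic KF of [9], whose derivative $\psi'(t)=\frac t2-\frac{\sinh1}{2\sinh t}$ has the sign of $t-1$ and satisfies $|\psi'(t)|\le|t-1/t|$ by [9, Lemma 3.6].

With $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$, all our directions solve a system
$$A\Delta x=\lambda\nu r_b^0,\qquad A^T\Delta y+\Delta s=\lambda\nu r_c^0,\qquad d_x+d_s=h.\tag{5}$$
We use three of them:

- the affine direction $\Delta^a$, with $\lambda=1$ and $h=-v$;
- the kernel direction $\Delta^\psi$, with $\lambda=0$ and $h=-\nabla\Psi(v)$;
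- the centering direction $\Delta^c$, with $\lambda=0$ and $h=v^{-1}-v$.

When $\lambda=0$ we have $d_x^Td_s=0$. The barrier update and the feasibility step are
$$\omega=\|d_x^ad_s^a\|,\qquad \theta=\frac2{1+\sqrt{1+20\omega}},\qquad \Delta^f=\theta\Delta^a+(1-\theta)\Delta^\psi.\tag{6}$$
Thus
$$5\theta^2\omega=1-\theta.\tag{7}$$
The affine point $(x^a,s^a)=(x+\Delta^ax,\,s+\Delta^as)$ has level $0$. By the last equation of (5), there is a vector $\alpha$ with
$$x^a=\alpha x,\qquad s^a=(e-\alpha)s,\qquad \omega=\|v^2\alpha(e-\alpha)\|.\tag{8}$$
If $\omega=0$, then $\theta=1$ and $\alpha\in\{0,1\}^n$, so the feasibility step ends at an optimal solution.

> **Algorithm 1**
>
> **Input:** an accuracy $\epsilon>0$, a parameter $\xi>0$, and a KF satisfying (4).
>
> Set $(x,y,s):=(\xi e,0,\xi e)$, $\nu:=1$, $\mu:=\xi^2$.
>
> **While** $\nu>\exp(-L)$:
> 1. *Feasibility step:* compute (6) and set $(x,y,s):=(x,y,s)+\Delta^f$. If $\theta=1$, stop.
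> 2. *Update:* set $\nu:=(1-\theta)\nu$ and $\mu:=(1-\theta)\mu$.
> 3. *Centering step:* set $(x,y,s):=(x,y,s)+\Delta^c$.

A main iteration takes at most two full steps and two matrix factorizations.

The remaining quantities occur only in the analysis. The *circuit imbalance* of $A$ (see [7]) is
$$\kappa=\max\big\{|(A_{\mathcal B}^{-1}A)_{ij}|:\ A_{\mathcal B}\text{ a basis of }A,\ i\le m,\ j\le n\big\}\ge1.\tag{9}$$
It equals $1$ for totally unimodular matrices. Let
$$\Lambda=\min\{L,\log(5n\kappa)\}\ge1,$$
$$\mathcal X=\{0\}\cup\{\log(\xi/x_i^*):x_i^*>0\},\qquad \mathcal S=\{0\}\cup\{\log(\xi/s_i^*):s_i^*>0\}.$$
For $E\subset[0,\infty)$, let $N(E)$ be the number of cells $[j\Lambda,(j+1)\Lambda)$, $j=0,1,\dots$, that meet $E\cap[0,L]$. Put
$$k=\min\{N(\mathcal X),N(\mathcal S)\},\qquad r=N(\mathcal X+\mathcal S),\tag{10}$$
where $\mathcal X+\mathcal S$ is the set of pairwise sums. The sum of two cells is covered by two cells, so $r\le2N(\mathcal X)N(\mathcal S)$. Both factors are at most $n+1$, and $N(E)\le1+L/\Lambda$ for every $E$. Therefore
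$$r\le4nk,\qquad r\Lambda\le2L.\tag{11}$$

## 3 Analysis of the algorithm

We first show that the algorithm is well defined and that every iteration with small $\theta$ uses up part of a budget. We then bound the budget and locate the levels at which such iterations can occur.

Dividing $b$, $c$ and all triples by $\xi$ changes none of $\nu$, $v$, $\theta$, $\mathcal X$, $\mathcal S$. In the proofs we therefore take $\xi=1$ and $\mu=\nu$, keeping the value of $L$. We call $t=\log(1/\nu)$ the *time*.

### 3.1 Technical lemmas

The first lemma is the usual a priori estimate for IIPMs, as in [21].

**Lemma 3.1** *Let $(x,y,s)$ be well centered of level $\nu$. Put $\bar x=(1-\nu)x^*+\nu e$ and $\bar s=(1-\nu)s^*+\nu e$. Then $\bar x^Ts+\bar s^Tx\le2n\nu$. In particular,*
$$x^{*T}s+s^{*T}x\le2n\nu,\qquad e^T(x+s)\le2n.$$

*Proof* The triple $(\bar x,(1-\nu)y^*,\bar s)$ has level $\nu$. By (1) and $x^*s^*=0$,
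$$\bar x\bar s=\nu\big((1-\nu)(x^*+s^*)+\nu e\big)\le\nu e.$$
So (3) gives $\bar x^Ts+\bar s^Tx=x^Ts+\bar x^T\bar s\le2n\nu$. Finally, $\bar x\ge x^*$ and $\bar x\ge\nu e$, and likewise for $\bar s$. □

**Lemma 3.2** *Let $(x,y,s)$ be well centered and let $(\hat x,\hat y,\hat s)$ be the center of the same level. Put $f=v(\hat x/x-e)$ and $g=v(\hat s/s-e)$. Then $\|(f,g)\|\le0.065$.*

*Proof* Let $u=v+f>0$, so that $v+g=u^{-1}$, and let $z=u+u^{-1}-2e\ge0$. By (3) we have $f^Tg=0$, which expands to $v^Tz=\|v-e\|^2$. Since $v_{\min}\ge\sqrt{15/16}$,
$$e^Tz\le\frac{\delta^2}{v_{\min}(1+v_{\min})^2}\le0.00105.$$
Hence
$$\|f\|^2+\|g\|^2=\|f-g\|^2=\|u-u^{-1}\|^2=\sum_iz_i(z_i+4)<0.065^2.\qquad\square$$

Let $\phi(t)=t-1-\log t$ for $t>0$. This function is convex and nonnegative, and $\phi(1)=0$.

**Lemma 3.3** *If all entries of a vector $u$ exceed $-1$, then $\sum_i\phi(1+u_i)\ge\phi(1+\|u\|)$.*

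*Proof* We have $\phi(1+t)=t^2\int_0^1\frac{\lambda\,d\lambda}{1+\lambda t}$. The integral decreases in $t$, and $u_i\le\|u\|$. □

**Lemma 3.4** *Let $d>0$ and $D=\operatorname{diag}(d)$, and let $\Pi$ be the orthogonal projection onto the row space of $AD$. The $(i,j)$ entries of $\Pi$ and of $I-\Pi$ are at most $\kappa\min\{d_i/d_j,\,d_j/d_i\}$ in absolute value.*

*Proof* For every vector $a$, the weighted least-norm solution $D^2A^T(AD^2A^T)^{-1}a$ of $Ax=a$ is a convex combination of the basic solutions of this system. This is the Cauchy–Binet formula of [3], in transposed form. Taking for $a$ the columns of $A$, we see that the entries of
$$D\Pi D^{-1}=D^2A^T(AD^2A^T)^{-1}A$$
are at most $\kappa$ in absolute value. Thus $|\Pi_{ij}|\le\kappa d_j/d_i$, and the claim for $\Pi$ follows by symmetry. The diagonal entries of $I-\Pi$ lie in $[0,1]$, and $\kappa\ge1$. □

### 3.2 Analysis of the feasibility step

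**Lemma 3.5** *Consider a main iteration that starts at a well centered triple. Every point of positive level on the segments traversed by its steps satisfies $x,s>0$ and $\delta\le1/3$. If $\theta<1$, the next iterate is well centered.*

*Proof* A point of positive level on the first segment is obtained by adding $\vartheta\Delta^a+\eta(1-\vartheta)\Delta^\psi$, where $0\le\vartheta\le\theta$, $\vartheta<1$ and $0\le\eta\le1$. Its level is $(1-\vartheta)\nu$. Its vector of products, divided by this level, differs from $e$ by
$$\big(v^2-e-\eta v\nabla\Psi(v)\big)+\frac{\vartheta^2}{1-\vartheta}d_x^ad_s^a+\eta\vartheta\big(d_x^ad_s^\psi+d_s^ad_x^\psi\big)+\eta^2(1-\vartheta)d_x^\psi d_s^\psi.$$
The first term has norm at most $1/16$ by (4), and the second at most $1/5$ by (7). Again by (4),
$$\|d_x^\psi\|^2+\|d_s^\psi\|^2=\|\nabla\Psi(v)\|^2\le\frac{\delta^2}{1-\delta}\le\frac1{240}.$$
So the fourth term has norm at most $1/480$. For each $i$,
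$$\vartheta^2\big((d_x^a)_i^2+(d_s^a)_i^2\big)\le\vartheta^2(v_i^2+2\omega)\le\tfrac{17}{16}\vartheta^2+\tfrac25(1-\vartheta)\le\tfrac{17}{16}.$$
By the Cauchy–Schwarz inequality in each coordinate, the third term has norm at most $\sqrt{17/3840}<0.067$. The four bounds add up to less than $1/3$. No product vanishes along the segment, so $x$ and $s$ stay positive.

Now let $v$ refer to the end of this segment, after the update. Orthogonal vectors satisfy $\|d_xd_s\|\le2^{-3/2}\|d_x+d_s\|^2$ [16]. Hence
$$\|d_x^cd_s^c\|\le2^{-3/2}\,\frac{(1/3)^2}{2/3}<\frac1{16}.$$
After a fraction $\lambda$ of the centering step, the scaled products differ from $e$ by $(1-\lambda)(v^2-e)+\lambda^2d_x^cd_s^c$. This has norm at most $1/3$, so positivity is kept. At $\lambda=1$ we get $\delta<1/16$, and $x^Ts=n\mu$ by orthogonality. □

Thus the algorithm is well defined, and it returns an $\epsilon$-solution when it stops.

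For a well centered triple at time $t$, define
$$p_i=\log(v_i/x_i),\qquad q_i=\log(v_i/s_i),\qquad\text{so that}\quad p_i+q_i=t.$$
We write $x(t)$, $s(t)$, $p_i(t)$, $q_i(t)$ for the values at the center. Put
$$Z(t)=\frac{x^{*T}s(t)+s^{*T}x(t)}{\nu}\ge0,$$
and note that $Z(0)\le n$. For $t<t'$, the amount of budget used between these times is
$$G(t,t')=\sum_{i=1}^n\min\{p_i(t')-p_i(t),\ q_i(t')-q_i(t)\}+Z(t)-Z(t').\tag{12}$$

**Lemma 3.6** *Let $\sigma=\exp(t-t')$ and $\rho_i=\max\{x_i(t')/x_i(t),\ s_i(t')/s_i(t)\}$. Then*
$$(1-\sigma)\,G(t,t')=\sum_i\big(\phi(\rho_i)+\sigma\phi(1/\rho_i)\big).$$
*In particular, $G(t,t')\ge0$.*

*Proof* Denote the two centers by $(x,s)$ and $(x',s')$. The point $\sigma(x,s)+(1-\sigma)(x^*,s^*)$ has level $\sigma\nu$, as does $(x',s')$. By (3) and $x^{*T}s^*=0$,
$$(x'-\sigma x)^T(s'-\sigma s)=(1-\sigma)\sigma\nu\,\big(Z(t')-Z(t)\big).$$
The ratios $x_i'/x_i$ and $s_i'/s_i$ are $\rho_i$ and $\sigma/\rho_i$ in some order. So the $i$th term on the left is $\sigma\nu(\rho_i-\sigma)(1/\rho_i-1)$, and
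$$(1-\sigma)\big(Z(t)-Z(t')\big)=\sum_i\big(\rho_i-1+\sigma(1/\rho_i-1)\big).$$
The $i$th minimum in (12) is $-\log\rho_i$. Adding $-(1-\sigma)\sum_i\log\rho_i$ to both sides proves the identity. □

**Lemma 3.7** *If a main iteration leads from time $t$ to time $t'$ and has $\theta\le1/2$, then*
$$G(t,t')\ge\frac1{400\,(t'-t)}.$$

*Proof* Let $(x,s)$ be the iterate at time $t$. We use the notation of Lemmas 3.2 and 3.6, with $\sigma=1-\theta$. The relations used below are unaffected if the primal and dual entries of a coordinate are interchanged in all points. We may therefore assume that $x(t')=\rho\,x(t)$ and $s(t')=\sigma\rho^{-1}s(t)$.

Put
$$Y=\theta v(e-\alpha),\qquad Y_1=v\big(e-x(t')/x\big),\qquad Y_2=v\big(s(t')/s-\sigma e\big).$$
The point $(x,s)+\theta(\Delta^ax,\Delta^as)$ has the same level as the center at time $t'$. For these two points, (3) reads $(Y-Y_1)^T(Y-Y_2)=0$. So $Y$ lies on the sphere with diameter $[Y_1,Y_2]$, and
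$$\|Y\|\le\tfrac12\|Y_1+Y_2\|+\tfrac12\|Y_1-Y_2\|\le\|(Y_1,Y_2)\|.$$
Furthermore,
$$Y_1=-(v+f)(\rho-e)-f,\qquad Y_2=\sigma(v+g)(\rho^{-1}-e)+\sigma g.$$
By Lemma 3.2, the entries of $v+f$ and $v+g$ lie in $(0,1.1)$. With $R=\|(\rho-e,\ \sigma(\rho^{-1}-e))\|$, this gives
$$\|Y\|\le1.1R+0.065.$$

On the other hand, (7), (8) and $\theta\le1/2$ imply
$$\tfrac1{10}\le\theta^2\omega=\|\theta vY-Y^2\|\le\tfrac12\sqrt{17/16}\,\|Y\|+\|Y\|^2.$$
Hence $\|Y\|>0.15$, and so $R>0.075$.

By convexity, $\sigma\phi(1/\rho_i)\ge\phi(1+\sigma(1/\rho_i-1))$. Lemmas 3.6 and 3.3 now give
$$\theta\,G(t,t')\ge\phi(1+R)\ge\phi(1.075)>1/400.$$
Finally, $\theta\le-\log(1-\theta)=t'-t$. □

### 3.3 Upper bounds for $\omega$ and $G$

The next lemma is the key estimate. It says that the affine step sends $x_i$ almost to zero unless $x_i$ has about the size of $\xi$ or of some positive entry of $x^*$.

**Lemma 3.8** *Let $K=10n^2\kappa$. At every well centered triple and for every $i$,*
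$$|v_i\alpha_i|\le K\exp(-\operatorname{dist}(p_i,\mathcal X)),\qquad |v_i(1-\alpha_i)|\le K\exp(-\operatorname{dist}(q_i,\mathcal S)).$$
*Consequently,*
$$\omega\le\sqrt n\,K^2\exp(-\operatorname{dist}(t,\mathcal X+\mathcal S)).\tag{13}$$

*Proof* Put $\tilde x=x/v$ and $\tilde s=s/v$, so that $\tilde x\tilde s=\nu e$. Let $\Pi$ be the projection of Lemma 3.4 for $d=\tilde x$. By (8),
$$v\alpha=x^a/\tilde x=\tilde x(s-s^a)/\nu.$$
Since $A(x^a-x^*)=0$, the first expression gives $\Pi(v\alpha)=\Pi(x^*/\tilde x)$. The vectors $s-\bar s$ and $s^a-s^*$ lie in the row space of $A$, and $\bar s-s^*=\nu(e-s^*)$. So the second expression gives $(I-\Pi)(v\alpha)=(I-\Pi)(\tilde x(e-s^*))$. With $a=x^*/\tilde x$, we obtain
$$v\alpha=\Pi a+(I-\Pi)\big(\tilde x(e-s^*)\big).\tag{14}$$

We have $a_j=x_j^*s_j/(\nu v_j)$. By Lemma 3.1, both $e^Ta$ and $e^T\tilde x$ are at most $2n/v_{\min}$. Hence $\|a\|^2$ and $\|\tilde x\|^2$ are at most $4.5n^2$.

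If $x_j^*>0$, Lemma 3.4 yields
$$|\Pi_{ij}|a_j\le\kappa\min\Big\{a_j^2\frac{\tilde x_i}{x_j^*},\ \frac{x_j^*}{\tilde x_i}\Big\}\le\kappa(1+a_j^2)\exp\big(-|p_i-\log(1/x_j^*)|\big).$$
Summing over $j$, we find $|(\Pi a)_i|\le5.5n^2\kappa\exp(-\operatorname{dist}(p_i,\mathcal X))$.

Since $0\le e-s^*\le e$, the $i$th entry of the second term in (14) has absolute value at most
$$\kappa\min\{n\tilde x_i,\ \|\tilde x\|^2/\tilde x_i\}\le4.5n^2\kappa\exp(-|p_i|).$$
As $0\in\mathcal X$, the first inequality of the lemma follows.

Exchanging the primal and dual roles gives
$$v(e-\alpha)=(I-\Pi)(s^*/\tilde s)+\Pi\big(\tilde s(e-x^*)\big).$$
Since $\tilde s_i/\tilde s_j=\tilde x_j/\tilde x_i$, the same estimates prove the second inequality. To obtain (13), multiply the two inequalities and use (8) and $p_i+q_i=t$. □

For a finite set $E\subset[0,\infty)$ containing $0$, let $\mathcal F(E)$ consist of $L$ and the left endpoints of the cells counted by $N(E)$. This set cuts $[0,L]$ into at most $N(E)$ intervals, and
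$$\operatorname{dist}(t,E)\ge\operatorname{dist}(t,\mathcal F(E))-\Lambda\qquad(0\le t\le L).\tag{15}$$

By a *subdivision* we mean points $0=\tau_0<\dots<\tau_l=L$ with $\tau_{j+1}-\tau_j\le1$. Its *cost* is $\sum_jG(\tau_j,\tau_{j+1})$.

**Lemma 3.9** *Every subdivision has cost at most $\min\{\frac32nL,\ 12nk\Lambda\}$.*

*Proof* The terms involving $Z$ telescope to at most $n$. Each minimum in (12) is at most $(t'-t)/2$. So the cost is at most $nL/2+n\le\frac32nL$. This also proves the second bound when $\Lambda=L$.

Assume now that $\Lambda=\log(5n\kappa)$. We treat the case $k=N(\mathcal X)$; the other case follows by exchanging $p$ and $q$. Differentiating (2) and $xs=\nu e$ with respect to $t$ shows that the velocity of the center is $\Delta^a$. Hence
$$\dot p_i=1-\alpha_i,\qquad \dot q_i=\alpha_i.$$
For real $u$, put
$$\gamma(u)=K\exp(-\operatorname{dist}(u,\mathcal X)),\qquad \beta(u)=\min\{1,9\gamma(u)\},\qquad B(u)=\int_0^u\beta.$$
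By Lemma 3.8, $|\alpha_i|\le\gamma(p_i)$ at every center. We claim that for $0<t'-t\le1$,
$$\min\{p_i(t')-p_i(t),\ q_i(t')-q_i(t)\}\le B(p_i(t'))-B(p_i(t)).\tag{16}$$

If $\gamma(p_i)\ge1/9$ throughout $[t,t']$, the right side equals $p_i(t')-p_i(t)$, and (16) holds.

Otherwise $\gamma(p_i)<1/9$ at some time in $[t,t']$. As long as $\gamma(p_i)\le1/2$, we have $1/2\le\dot p_i\le3/2$. The function $\log\gamma$ is $1$-Lipschitz and $\exp(3/2)/9<1/2$. Therefore $\gamma(p_i)$ cannot reach $1/2$ within one unit of time in either direction. On all of $[t,t']$ we then have
$$\dot q_i\le\gamma(p_i)\le\tfrac12\beta(p_i)\le\beta(p_i)\,\dot p_i.$$
Integration proves (16).

Since $p_i(0)=0$, summing (16) bounds the cost by $n+\sum_iB(p_i(L))$. We have $p_i(L)=L+\log s_i(L)$ and $0\le\beta\le1$. Thus $B(p_i(L))\le B(L)+s_i(L)/2$, and by Lemma 3.1 the cost is at most $n(B(L)+2)$.

Finally, $9K\le(5n\kappa)^3=\exp(3\Lambda)$. By (15),
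$$B(L)\le2k\int_0^\infty\min\{1,\exp(4\Lambda-u)\}\,du=k(8\Lambda+2).$$
Hence the cost is at most $12nk\Lambda$. □

### 3.4 Iteration bound

We can now prove the main result.

**Theorem 3.10** *Let $(P)$ and $(D)$ be feasible, let $(x^*,y^*,s^*)$ be any optimal solution with $\|x^*+s^*\|_\infty\le\xi$, and let $L\ge1$. Let $\psi$ satisfy (4), and define $k$ and $r$ by (10). Then Algorithm 1 finds an $\epsilon$-solution after at most*
$$\min\Big\{27\sqrt n\,L,\ \ 340\,\Lambda\sqrt{nkr}+3r\log\Big(1+\frac L{r\Lambda}\Big)\Big\}$$
*main iterations.*

*Proof* Let iteration $j$ lead from time $t_j$ to time $t_{j+1}=t_j+h_j$. We count the iterations with $t_{j+1}<L$. There is at most one other, namely the last. Call a counted iteration *short* if $\theta\le1/2$, that is, if $h_j\le\log2$, and *long* otherwise.

The time intervals of finitely many short iterations can be completed to a subdivision, and $G\ge0$ on the added intervals. Suppose that every subdivision has cost at most $D$. Then Lemma 3.7 gives $\sum_{\rm short}1/h_j\le400D$. By the Cauchy–Schwarz inequality,
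$$n_{\rm short}\le20\Big(D\sum_{\rm short}h_j\Big)^{1/2}.\tag{17}$$

Taking $D=\frac32nL$ gives $n_{\rm short}\le24.5\sqrt nL$. Also $n_{\rm long}+1\le L/\log2+1\le2.5L$. This proves the first bound, which implies the second when $\Lambda=L$.

Assume now that $\Lambda=\log(5n\kappa)$. Let $\mathcal F=\mathcal F(\mathcal X+\mathcal S)$ and $\ell_j=\operatorname{dist}(t_j,\mathcal F)$. By (7) we have $\exp(-h_j)\le5\omega$. Since $5\sqrt nK^2\le\exp(5\Lambda)$, inequalities (13) and (15) give
$$h_j\ge\ell_j-6\Lambda.\tag{18}$$

*Short iterations.* By (18), the interval of a short iteration lies within distance $6\Lambda+2\log2\le7\Lambda$ of $\mathcal F$. Thus $\sum_{\rm short}h_j\le14r\Lambda$. With $D=12nk\Lambda$, inequality (17) yields
$$n_{\rm short}\le260\,\Lambda\sqrt{nkr}.$$

*Long iterations.* Consider those that start in an interval $[u,u+g)$ between consecutive points of $\mathcal F$.

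- At most $2(12\Lambda/\log2+1)\le35\Lambda+2$ of them have $\ell_j\le12\Lambda$.
- If $\ell_j>12\Lambda$ and $t_j$ lies in the left half, then $t_{j+1}-u\ge\frac32(t_j-u)$ by (18). This happens at most $1+3\log(1+g/\Lambda)$ times.
- If $\ell_j>12\Lambda$ and $t_j$ lies in the right half, then $t_{j+1}\ge u+g-6\Lambda$. This happens at most once.

There are at most $r$ such intervals, and their lengths add up to $L$. By concavity of the logarithm,
$$n_{\rm long}+1\le40r\Lambda+3r\log\Big(1+\frac L{r\Lambda}\Big).$$
By (11) we have $r\le2\sqrt{nkr}$. Adding the two counts completes the proof. □

The first bound amounts to $54\sqrt nL$ Newton steps. This is below the bound $25\sqrt2\,nL$ of [9] for all $n\ge3$, and it has the order known from [26]. The second bound can be of smaller order, as the next two corollaries show.

**Corollary 3.11** *Under the hypotheses of Theorem 3.10, the number of main iterations is at most*
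$$490\sqrt{nkL\Lambda}.\tag{19}$$
*It is also $O\big(n(1+\min\{m,n-m\})\log(5n\kappa L)\big)$. If $c=0$, it is*
$$O\Big(\min\big\{\sqrt{nL\log(5n\kappa)},\ \ \sqrt{nm}\,\log(5n\kappa)+m\log(1+L)\big\}\Big).$$

*Proof* By (11), we have $340\Lambda\sqrt{nkr}\le481\sqrt{nkL\Lambda}$. Since $\log(1+u)\le\sqrt u$, the logarithmic term is at most $3\sqrt{rL/\Lambda}\le6\sqrt{nkL\Lambda}$. This proves (19).

The algorithm does not depend on the choice of $(x^*,s^*)$. The optimal points of the polytope $\{x:Ax=b,\ 0\le x\le\xi e\}$ form a nonempty face, so we may take $x^*$ to be a vertex of this polytope. At most $m$ of its entries then lie strictly between $0$ and $\xi$, and $N(\mathcal X)\le m+1$. In the same way we can arrange $N(\mathcal S)\le n-m+1$. Condition (1) is preserved because optimal solutions are complementary. The second assertion now follows from $r\le4nk$.

If $c=0$, take $s^*=0$. Then $k=1$ and $r=N(\mathcal X)\le m+1$. □

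**Corollary 3.12** *In addition to the hypotheses of Theorem 3.10, let $A$ be integral with all minors at most $\Gamma$ in absolute value. Put $U=2+\|b\|_1$ and $C=2+\|c\|_1$.*

1. *If $b$ is integral and $x^*$ is basic, the number of main iterations is $O(\sqrt{nL\log(n\Gamma U)})$ for every real $c$.*
2. *If $c$ is integral and $s^*$ is basic, it is $O(\sqrt{nL\log(n\Gamma C)})$ for every real $b$.*
3. *If $b$ and $c$ are integral, $\xi=\Gamma(U+C)$ and $\log(1/\epsilon)=O(\log(n\Gamma UC))$, it is*
$$O\Big(\sqrt{n\,\log(n\Gamma U)\,\log(n\Gamma C)}\Big).$$

*Proof* By Cramer's rule, $\kappa\le\Gamma$, and in the first case the positive entries of $x^*$ lie in $[1/\Gamma,\Gamma U]$. So $\mathcal X\setminus\{0\}$ lies in an interval of length $\log(\Gamma^2U)$, and $k\Lambda\le3\Lambda+\log(\Gamma^2U)$. Now apply (19).

In the second case the positive entries of $s^*$ lie in $[1/\Gamma,\Gamma C]$, and the argument is the same.

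In the third case every basic optimal pair satisfies (1), and $L=O(\log(n\Gamma UC))$. Take the smaller of the first two bounds. □

For minimum-cost flow problems one has $\Gamma=1$. For general matrices $\kappa$ may be very large, so we add a bound that depends instead on an error bound for $(P)$ alone. Let $X^*$ be the optimal set of $(P)$. By Hoffman's theorem [10], there is $H\ge1$ such that every $x$ with $Ax=b$ satisfies
$$\operatorname{dist}_\infty(x,X^*)\le H\Big(\|\min\{x,0\}\|_\infty+\xi^{-1}\max\{0,\ c^Tx-c^Tx^*\}\Big).\tag{20}$$

**Theorem 3.13** *In addition to the hypotheses of Theorem 3.10, assume that $X^*\subset[0,\xi]^n$, and let $H\ge1$ satisfy (20). Then Algorithm 1 stops after at most*
$$3L+45\sqrt{nL\log(5nH)}$$
*main iterations.*

*Proof* Let $u_i=\max\{x_i:x\in X^*\}$, and let $x=x(t)$ with $t>0$. Lemma 3.1, applied to an optimal solution attaining $u_i$, gives $x_i\ge\max\{u_i,\nu\}/(2n)$.

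The vector $x'=(x-\nu e)/(1-\nu)$ satisfies $Ax'=b$ and $x'\ge-\nu e/(1-\nu)$. By Lemma 3.1,
$$c^Tx'-c^Tx^*=s^{*T}x'\le\frac{2n\nu}{1-\nu}.$$
So (20) gives $x_i\le u_i+\nu+H(1+2n)\nu\le5nH\max\{u_i,\nu\}$.

Put $\Lambda'=\log(5nH)$ and $t_i^*=\log(1/u_i)\in[0,\infty]$. The two estimates show that
$$|p_i(t)-\min\{t,t_i^*\}|\le\Lambda'.$$

Given a subdivision, let $\tau$ be its first point not below $\min\{L,t_i^*\}$. Bound the $i$th minimum in (12) by the increment of $q_i$ before $\tau$, and by the increment of $p_i$ after $\tau$. These increments add up to
$$q_i(\tau)+p_i(L)-p_i(\tau)\le(1+\Lambda')+2\Lambda'.$$
So the cost is at most $n(3\Lambda'+2)\le5n\Lambda'$. The result follows from (17) and $n_{\rm long}+1\le2.5L$. □

## 4 Test problems

We report no numerical experiments. Instead we analyze a family on which (19) is nearly attained. It combines a discretized circle, used by Powell [20], with repeated constraints, used by Deza et al. [6].

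Let $M$ be a multiple of $8$. Let $A_0$ be the matrix with two rows whose columns are
$$a_l=\big(\cos(2\pi l/M),\ \sin(2\pi l/M)\big)^T,\qquad l=1,\dots,M,$$
together with $M^2$ copies of each of $(\frac12,0)^T$ and $(-\frac12,0)^T$. Let $A$ be block diagonal with $J$ blocks $A_0$, so that $n=J(2M^2+M)$. Take $c=e$, and let the $j$th block of $b$ be $20^{-j}(1,1)^T$. Choose $\xi=2$, and choose $\epsilon$ so that $L=\log(5M^220^J)$.

In block $j$, an optimal solution has $y^*=a_{M/8}$ and a single positive primal entry $\sqrt2\cdot20^{-j}$, in the column $a_{M/8}$. The positive entries of $s^*$ lie in $[8/M^2,2]$. Hence (1) holds and $k=1$.

The nonzero $2\times2$ minors of $A_0$ have absolute value in $[2/M,1]$, so $\kappa\le M$. Thus (19) gives $O(\sqrt{nL\log n})$ iterations.

**Proposition 4.1** *If $M$ is sufficiently large and $J\ge\log M$, Algorithm 1 needs $\Omega(\sqrt{nL})$ main iterations on this problem.*

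*Proof* By Lemma 3.5, the steps form a polygonal curve on which $w=v^2$ satisfies $\|w-e\|\le1/3$ at all positive levels. Since $Ae=0$, equations (2) read
$$Ax=(1-\nu)b,\qquad s=(1+\nu)e-A^Ty.$$

Fix a block $j$ and let $u\in\mathbb R^2$ be its part of $y/(1+\nu)$. This projective map sends segments to segments. Substitute $x=4\nu w/s$ into the primal equations. The average of $w$ over each group of repeated columns is $1+O(1/M)$, and $|u_1|\le1$. Therefore
$$F:=\sum_{l=1}^M\frac{w_la_l}{1-a_l^Tu}=\Big(T-M^2\frac{2u_1}{4-u_1^2}+O(M),\ \ T\Big)^T,\qquad T=20^{-j}\,\frac{1-\nu^2}{4\nu}.\tag{21}$$

Call the range of levels with $M^2/10\le T\le M^2$ the *window* of block $j$. The $J$ windows are disjoint, and the curve crosses all of them before the algorithm stops. Within the window, $\|F\|=\Theta(M^2)$.

We first show that $\|u\|=1+O(M^{-2})$ in the window. Positivity of the slacks gives $\|u\|\le1/\cos(\pi/M)$. If $\|u\|\le1/2$, then $\|F\|=O(M)$, which is impossible for large $M$. Suppose that $\|u\|=1-d$ with $0<d<1/2$, and let $\varphi_l\in(-\pi,\pi]$ be the angle from $u$ to $a_l$. Then $1-a_l^Tu\ge d+\varphi_l^2/\pi^2$, so
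$$\tfrac34\|F\|\le2\sum_{l\ge0}\frac1{d+4l^2/M^2}\le\frac2d+\frac{\pi M}{2\sqrt d}.$$
This forces $d=O(M^{-2})$, as claimed.

Next, the terms of $F$ with $|\varphi_l|\ge M^{-1/4}$ have total norm $O(M^{3/2})$. The remaining terms make an angle of at most $M^{-1/4}$ with $u$. Hence $F/\|F\|=u+o(1)$ as $M\to\infty$, uniformly in the window and in $j$ and $J$. The second entry of $F/\|F\|$ is bounded away from zero, so (21) gives
$$\frac{u_1}{\sqrt{1-u_1^2}}+\frac{M^2}T\cdot\frac{2u_1}{4-u_1^2}=1+o(1).$$
The left side increases with $u_1$. It exceeds $1.2$ at $u_1=0.2$ when $T=M^2/10$, and it is below $0.85$ at $u_1=0.5$ when $T=M^2$. So $u_1$ moves by more than $0.3$ across the window.

A segment contained in an annulus of width $O(M^{-2})$ about the unit circle has length $O(1/M)$. Each window therefore meets $\Omega(M)$ segments of the curve, and at most two of them extend outside it. In total there are $\Omega(JM)$ segments. Since $n=\Theta(JM^2)$ and $L=\Theta(J)$, this number is $\Omega(\sqrt{nL})$. □

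## 5 Conclusions and remarks

We have analyzed a kernel-based full-Newton step IIPM with an adaptive barrier update and one centering step, under the hypothesis (1) of [9]. Its iteration bound is never worse than $O(\sqrt nL)$. It is of smaller order when $k\log(5n\kappa)=o(L)$, that is, when the matrix is well conditioned relative to the required accuracy and either the primal or the dual solution occupies few orders of magnitude. The algorithm uses none of $\kappa$, $k$, $r$ or $H$.

The results do not apply to a fixed update $\theta$, for which the number of main iterations is proportional to $L$. The constants have not been optimized. Proposition 4.1 treats only the case $k=1$, and we do not know whether the factor $\sqrt{kr}$ is sharp for large $k$.
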